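# ON ABSTRACT DUAL LINEAR PROGRAMS WITH SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper characterizes, among ordered semirings with slack variables, those in which the duality theorem of linear programming is true. Hoffman [6] proved max = min for algebras of sets, for the positive rationals under (g.c.d., ×), and for the integers under (min, +). His Problem A asks for all systems with this property.

The closest later work follows two lines. When addition is idempotent, duality theorems were obtained by Superville [8] and, by residuation, by Zimmermann [9] and Butkovič [3]. For totally ordered rings, duality holds in division rings (Bartl [1]; see also Dvorak and Kolmogorov [5]) and fails in all others (Chih [4]).

We assume that the system has elements $0\le 1$, that the variables range over the elements $\ge 0$, and that $0\le a\le b$ implies $b=a+p$ for some slack $p\ge0$. Multiplication need not commute, the order need not be total, and addition need be neither cancellative nor idempotent. For these systems we solve Problem A: *duality holds for programs of every size if and only if it holds for two variables and two constraints*, and this is equivalent to two explicit conditions (Theorem 2.1). Hoffman's postulates are weaker than ours, and we do not settle his problem in their full generality.

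The theorem is stated in Section 2 and proved in Sections 3–5. Section 6 turns it into classifications. Among rings with $0\le1$, duality characterizes the von Neumann regular $f$-rings. Among naturally ordered division semirings, it is equivalent to the existence of greatest lower bounds of pairs. Among finite ordered semirings, where slacks need not be assumed, it characterizes the products of endomorphism semirings of chains.

## 2. Abstract Formulation of the Criterion

A *semiring* $S$ is a commutative monoid under addition and a monoid under multiplication, with both distributive laws and $0s=s0=0$. We call it an *ordered semiring* if it has a partial order such that, with $P=\{p:p\ge0\}$, we have $1\in P$, and $a\le b$ implies
$$a+s\le b+s,\qquad pa\le pb,\qquad ap\le bp\qquad(s\in S,\ p\in P).$$
We say that $S$ *has slacks* if

$$(2.1)\qquad 0\le a\le b\quad\text{implies}\quad b=a+p\ \text{ for some }p\in P.$$

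This is automatic in rings, and also when addition is idempotent (take $p=b$). If $P=S$, it says that the order is the *natural* one.

Let $A$ be an $m\times n$ matrix, $b$ a column and $c$ a row, all with entries in $S$. Inequalities between vectors are read by components.

**Problem 1:** Maximize $cx$ over columns $x\in P^n$ with $Ax\le b$.

**Problem 2:** Minimize $yb$ over rows $y\in P^m$ with $yA\ge c$.

Feasible vectors satisfy

$$(2.2)\qquad cx\le yAx\le yb.$$

They form an *optimal pair* if $cx=yb$. As in [6], *duality holds* if an optimal pair exists whenever both problems are feasible.

Let $V$ be the set of elements that have an additive inverse. It is a two-sided ideal, and $s+t\in V$ implies $s,t\in V$.

**Theorem 2.1:** *For an ordered semiring $S$ with slacks, the following are equivalent.*

*(a) Duality holds.*

*(b) Duality holds for $m=n=2$.*

*(c) The following two conditions are satisfied.*

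*(C1) For all $a,b,t\in P$ there are $u,v\in P$ with*
$$u+va\ge1,\qquad ut+vb\le t,\qquad a(ut+vb)\le b.$$

*(C2) For every $a\in S$ there is $q\in P\cap V$ with $a+q\in P$.*

Condition (C1) says precisely that duality holds for the programs "maximize $x$ subject to $x\le t$, $ax\le b$" with $a,b,t\in P$. When $P=S$, condition (C2) is trivial, so these one-variable programs decide the matter.

## 3. Necessity of the Conditions

Assume (b). Adding zero rows and columns shows that it covers smaller programs, so (C1) holds. We prove (C2) in four steps.

*Step 1. If $d\le0$ and $d+p\ge0$ for some $p\in P$, then $d\in V$.*

Maximize $x_1$ subject to $x_1+dx_2\le0$, $x_2\le1$. The vectors $x=0$ and $y=(1,p)$ are feasible. An optimal pair has $x_1=y_2$, $y_1\ge1$ and $y_1d+y_2\ge0$. By (2.1), $y_1d\le d\le dx_2$. Hence
$$0\le y_1d+y_2\le d+x_1\le dx_2+x_1\le0.$$

*Step 2. If $ya\ge0$ for some $y\ge1$, then $a\ge0$.*

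Maximize $x_1$ subject to $x_1+ax_2\le1$. The hypothesis says that the dual is feasible, and we may take $y$ from an optimal pair. Then $x_1=y$ and $w:=y+ax_2\le1$. Thus
$$y\le y^2\le y^2+yax_2=yw\le y.$$
Write $y=1+r$ with $r\in P$. Since $y\le y+r\le y+yr=y$, we have $w+r=w$.

Now maximize $w\xi$ subject to $\xi\le1$. The dual is feasible because $w\le1$. We obtain $0\le\xi\le1$ with $w\xi\in P$ and $w\le w\xi\le\xi$. From $w\xi+r\xi=w\xi$ and (2.1) we get $\xi+r\xi=\xi$. Therefore $y=yw\le y\xi=\xi\le1$. So $y=1$ and $a\ge0$.

*Step 3. Construction of an idempotent in $V$.*

Let $a\in S$. Maximize $x_1$ subject to $x_1+ax_2\le0$, $x_1\le1$. The vectors $0$ and $(0,1)$ are feasible. An optimal pair provides $q,x,y\in P$ with
$$q\le1,\qquad q+ax\le0,\qquad y+q\ge1,\qquad ya\ge0.$$
Then $yq\le yq+yax\le0$, so $yq=0$ and $q\le(y+q)q=q^2\le q$. Put $k=qaxq$, so that $k\le q+k\le0$ and $kq=k$.

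Maximize $kx_2$ subject to $kx_1\le k$, $qx_1+kx_2\le0$. The vectors $(1,1)$ and $(0,0)$ are feasible. An optimal pair has $kx_2=y_1k$ and $y_1k+y_2q\ge0$. By Step 1, $qx_1+kx_2\in V$. Hence $qx_1$ and $kx_1=kqx_1$ lie in $V$. Now $-kx_1\in P$ and $(q+k)-kx_1\ge0$. Step 1 gives $q+k\in V$, so $q\in V$.

*Step 4. Conclusion.*

We have $(y+q)(1-q)a=ya\ge0$, so $(1-q)a\ge0$ by Step 2. Maximizing $\xi$ subject to $qa\xi\le0$, $\xi\le1$ gives $f,v\in P$ with
$$f\le1,\qquad qaf\le0,\qquad vqa+f\ge1.$$
Multiplying the last inequality on the right by $xq$ yields $xq\le vk+xq$. As $xq\in V$, we get $vk\ge0$, whence $vq\le v(q+k)\le0$. So $vq=0$, $f=1$ and $qa\le0$. Thus $-qa\in P\cap V$ and $a-qa\in P$, which is (C2).

Since (a) implies (b), it remains to derive (a) from (c). We assume (2.1), (C1) and (C2) throughout Sections 4 and 5.

## 4. Reduction to Nonnegative Data

We begin with programs in one variable.

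**Lemma 4.1:** *Let $a,b\in P^m$ be columns. All rows below have entries in $P$.*

*(i) For $t\in P$ there are $u\in P$ and a row $y$ with $u+ya\ge1$ such that $x=ut+yb$ satisfies $x\le t$ and $ax\le b$.*

*(ii) If $za\ge1$ for some row $z$, there is a row $y$ with $ya\ge1$ and $a(yb)\le b$.*

*(iii) There is always a row $y$ with $a(yb)\le b$ such that $c\le cya$ whenever $0\le c\le za$ for some row $z$.*

Proof: (i) For $m=0$ take $u=1$. Given $u,y,x$ for the first $m-1$ constraints, let $u',v$ be supplied by (C1) for the triple $a_m,b_m,x$. Then $u'u$ and $(u'y,v)$ serve for all $m$ constraints.

(ii) Apply (i) with $t=zb$, and take the row $uz+y$.

(iii) By (i), with right side $0$ and $t=1$, there are $0\le f\le1$ and a row $z'$ with $af=0$ and $f+z'a\ge1$. Right multiplication by $f$ shows that $f^2=f$. Apply (ii) with both columns equal to $(a,f)$. We obtain $h=\hat ya+rf\ge1$ with $r\in P$ and $ah\le a$. Then $arf\le ahf\le af=0$.

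Put $g=\hat ya$. We have $ag\le a$. If $0\le c\le za$, then $crf=0$, so $c\le ch=cg$. Finally, let $u,y'$ be given by (i) for $t=\hat yb$, and put $y=u\hat y+y'$. Then $a(yb)\le b$ and
$$g\le(u+y'a)g\le u\hat ya+y'a=ya.\qquad∎$$

We record three consequences. By (iii) with $m=1$ and $b=1$, each $p\in P$ has an element $p^*\in P$ with

$$(4.1)\qquad pp^*\le1,\qquad pp^*p=p.$$

By (ii) with $a=k=1+\dots+1$ and $b=1$, each positive integer $k$ has an inverse in $P$. Lastly, any $s,t\in P$ have a greatest lower bound in $P$, and it has the form

$$(4.2)\qquad s\wedge t=us+vt,\qquad u,v\in P,\quad u+v\ge1.$$

Indeed, (C1) with $a=1$ gives a lower bound of this form, and every lower bound $r\in P$ satisfies $r\le ur+vr\le us+vt$. The same $u,v$ show that

$$(4.3)\qquad (s\wedge t)p=sp\wedge tp\qquad(p\in P).$$

**Lemma 4.2:** *If $q\in P\cap V$, then $e=qq^*$ is a central idempotent in $V$, with $0\le e\le1$ and $eq=q$.*

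Proof: Only centrality needs proof. Let $f=1-e\in P$, let $p\in P$, and put $z=epf$. Then $z^2=0$. Write $z\wedge1=uz+v$ as in (4.2). Since $v\le z$, we have $vz=0$, and so $z\le(u+v)z=uz\le1$. Hence $z=ezf\le ef=0$. Likewise $fpe=0$. Thus $e$ commutes with $P$, and by (C2) with $S$. ∎

The next proof uses Pierce's method [7] of localizing at central idempotents.

**Lemma 4.3:** *If $S$ is a ring, duality holds.*

Proof: For a totally ordered division ring this is known [1], and we recall the reason. Fourier–Motzkin elimination of $x$ from $Ax\le b$, $x\ge0$, $z\le cx$ describes the possible $z$ by finitely many inequalities $\mu z\le yb$, where $\mu\ge0$, $y\ge0$ and $yA\ge\mu c$. If both problems are feasible, this set of $z$ is nonempty and bounded above. So some $\mu$ are nonzero, and we scale these to $1$. The least corresponding $yb$ is a possible $z$, and this gives an optimal pair.

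In general, let $B$ be the Boolean algebra of central idempotents between $0$ and $1$. For a maximal ideal $M$ of $B$, put
$$D_M=S\Big/\bigcup_{e\in M}eS.$$
This ring is nonzero. The image of $P$ orders it, because $(1-e)(p+q)=0$ with $p,q\in P$ forces $(1-e)p=0$. By Lemma 4.2, $pp^*$ maps to $0$ or $1$. Hence each nonzero element in the image of $P$ has a right inverse there, and so all these elements are invertible.

For $p,q\in P$, write $d=p\wedge q=up+vq$ as in (4.2). Then $u(p-d)+v(q-d)\le0$, so both terms vanish. One of $u,v$ is nonzero in $D_M$, so $d$ equals $p$ or $q$ there. Since $S=P-P$, the ring $D_M$ is a totally ordered division ring, and $p\wedge q$ maps to the minimum.

Let both problems be feasible over $S$. The $e\in B$ for which the data $eA,eb,ec$ have an optimal pair over $eS$ form an ideal $J$ of $B$. Suppose $J$ lies in a maximal ideal $M$. Lift an optimal pair over $D_M$, together with its slacks, to $P$. The equations $Ax+s=b$, $yA=c+r$, $cx=yb$ then hold modulo $eS$ for a single $e\in M$. So $1-e\in J\subseteq M$, which is impossible. Hence $1\in J$. ∎

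Now let $S$ and the data $A,b,c$ be general. Let $q$ be the sum of the elements that (C2) assigns to the entries, and put $e=qq^*$, $f=1-e$. Then $S=eS\times fS$ as an ordered semiring, and both factors inherit our assumptions. The first factor is a ring. In the second, all the data are nonnegative, because $fq=0$. By Lemma 4.3, it therefore suffices to prove duality when $P=S$.

## 5. Duality for Nonnegative Data

In this section $P=S$. We shall pass to a ring of differences, solve a rescaled program there, and then recover what was lost by cancellation.

For $w\in S$ put
$$O_w=\{s:s\le kw\text{ for some positive integer }k\}.$$
Let $G_w$ be the group of formal differences of the additive monoid $O_w$, and let $[s]$ be the class of $s$. By (2.1), $[s]=[t]$ if and only if $s+kw=t+kw$ for some $k$. If $[s]+[t]=0$, then $kw\le s+kw\le s+t+kw=kw$ for some $k$, so $[s]=0$. Thus the classes $[s]$ are the positive cone of a partial order on $G_w$, and $s\le t$ implies $[s]\le[t]$.

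A left or right multiplication that carries $O_w$ into $O_{w'}$ induces an order-preserving homomorphism $G_w\to G_{w'}$. We use this without further mention. In particular, $R=G_1$ is a partially ordered ring, possibly zero.

**Lemma 5.1:** *(i) $G_w$ is lattice-ordered, and $[s\wedge t]=[s]\wedge[t]$ for $s,t\in O_w$.*

*(ii) If $s\in O_w$ and $[s]\le[w]$ in $G_w$, then $s\le w$.*

Proof: (i) Write $s\wedge t=us+vt$ as in (4.2). We first replace $u,v$ by bounded coefficients. Put $e=ss^*$ and $e'=tt^*$, and choose $f,f'$ with $e+f=e'+f'=1$. Since $s+fs=s$, we have $[fs]=0$, and likewise $[f't]=0$. Since $us\le s$, we have $ue\le1$, and likewise $ve'\le1$. So $\lambda=ue+f$ and $\mu=ve'+f'$ belong to $O_1$, and $[\lambda s+\mu t]=[s\wedge t]$. Moreover,
$$\lambda+\mu\ge(u+v)ee'+f+f'\ge ee'+ef'+f=1.$$
If $[r]\le[s]$ and $[r]\le[t]$, it follows that $[r]\le[\lambda r+\mu r]\le[s\wedge t]$. Thus $[s\wedge t]$ is the greatest lower bound within the positive cone.

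Let $g\in G_w$ be any lower bound of $[s],[t]$, and choose $d\ge0$ with $g+d\ge0$. Let $h$ be the greatest lower bound of $[s]+d$ and $[t]+d$ within the cone. Then $h\ge d$ and $h\ge g+d$, so $g\le h-d\le[s\wedge t]$. Any two elements of $G_w$ can be translated into the cone, so (i) follows.

(ii) Write $s=(s\wedge w)+\epsilon$. By (i), $[\epsilon]=0$, so $\epsilon+kw=kw$ for some $k$. Hence $k^{-1}\epsilon+w=w$. Using this $k$ times gives $\epsilon+w=w$, and therefore $s\le w$. ∎

An *$f$-ring* is a lattice-ordered ring in which $r\wedge r'=0$ and $p\ge0$ imply $pr\wedge r'=rp\wedge r'=0$. By a theorem of Birkhoff and Pierce [2], these are exactly the lattice-ordered rings that are subdirect products of totally ordered rings. Our $R$ is an $f$-ring, since $0\le p\le k$ gives $0\le pr\wedge r'\le kr\wedge r'=0$, and similarly on the right.

A totally ordered ring with identity has no idempotents except $0$ and $1$. For $e$ and $1-e$ are squares, and if $0\le e\le1-e$, then $e\le e(1-e)=0$. So every idempotent of $R$ is central and lies in $[0,1]$.

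**Lemma 5.2:** *Each $w\in S$ has an element $w^\dagger\in S$ with $ww^\dagger\le1$ and $w^\dagger w\le1$ such that*
$$[ww^\dagger s]=[s]=[sw^\dagger w]\quad\text{in }G_w\qquad(s\in O_w).$$

Proof: Apply (C1) with $a=b=w$ and $t=2$. It gives $vw\le2$ and
$$w\le wu+wvw\le2wu+wvw\le w.$$
Hence $[wu]=0$ and $[wvw]=[w]$. Put $w^\dagger=vww^*$. Then $ww^\dagger\le ww^*\le1$, and $\pi:=w^\dagger w=vw\le2$.

Given $s\in O_w$, choose $s'$ with $s+s'=kw$. The inequalities $[ww^\dagger s]\le[s]$ and $[ww^\dagger s']\le[s']$ add up to an equality, so both are equalities.

Multiplying $[w\pi]=[w]$ on the left by $w^\dagger$ shows that $[\pi]$ is idempotent in $R$. It is therefore central, and $\pi\le1$ by Lemma 5.1(ii). With $\sigma=w^\dagger s\in O_1$ we obtain
$$[s\pi]=[w\sigma\pi]=[w\pi\sigma]=[w\sigma]=[s].\qquad∎$$

If $0\le r\le r'$ in $R$, Lemma 5.1(i) lets us write $r=[s]$ and $r'=[w]$ with $s\le w$. Taking $\lambda=[sw^\dagger]$ and $\rho=[w^\dagger s]$, we find that

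$$(5.1)\qquad 0\le r\le r'\quad\text{implies}\quad r=\lambda r'=r'\rho\ \text{ for some }\lambda,\rho\in[0,1].$$

Write $r^+=r\vee0$ and $r^-=(-r)^+$. By (5.1), $r^+=\lambda(r^++r^-)$ for some $\lambda\in[0,1]$. Then $\lambda r^-\le r^+\wedge r^-=0$, so $r^+=\lambda r$. Similarly $r^+=r\rho$ for some $\rho\in[0,1]$.

By *weights* we mean nonnegative elements of $R$ with sum $1$. It follows by induction that the meet and the join of finitely many elements of $R$ are weighted sums of those elements, with the weights on whichever side we choose.

The next lemma is a minimax theorem. Its proof is a form of Fourier–Motzkin elimination that needs only the divisions in (5.1).

**Lemma 5.3:** *Let $\ell_i(\xi)=d_i+\sum_{j=1}^nM_{ij}\xi_j$ be a finite nonempty family of affine forms over $R$, and let $M_j$ be the $j$-th column of $M$. There are $\xi\in[0,1]^n$ and a row of weights $\nu$ with*
$$\nu d+\sum_j(\nu M_j)^+\le\bigwedge_i\ell_i(\xi).$$

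Proof: The case $n=0$ has just been noted. For $n>0$ write $\ell_i=\ell_i'+a_i\xi_n$. For each pair $i,k$ put $s_{ik}=a_i^++a_k^-$, and choose $\lambda_{ik}\in[0,1]$ with $\lambda_{ik}s_{ik}=a_k^-$. Let $\Lambda$ consist of the unit rows and, for $i\ne k$, the rows with weight $\lambda_{ik}$ at $i$ and $1-\lambda_{ik}$ at $k$.

Apply the induction hypothesis to the forms $\lambda\ell'+(\lambda a)^+$, $\lambda\in\Lambda$. It gives a point $\xi'$ and weights $\mu_\lambda$. Let $z$ be the meet of these forms at $\xi'$, and put $\nu=\sum\mu_\lambda\lambda$. Since $(\nu a)^+\le\sum\mu_\lambda(\lambda a)^+$, the left side of the required inequality is at most $z$.

Put $\delta_i=\ell_i'(\xi')-z$. Then

$$(5.2)\qquad \lambda\delta+(\lambda a)^+\ge0\qquad(\lambda\in\Lambda),$$

and it suffices to find $\tau\in[0,1]$ with $F(\tau):=\bigwedge_i(\delta_i+a_i\tau)\ge0$.

By (5.1), choose $\tau_{ik}\in[0,1]$ with $s_{ik}\tau_{ik}=(\delta_k-\delta_i)^+\wedge s_{ik}$. Let $T$ consist of $0$, $1$ and the $\tau_{ik}$. We claim that $\bigvee_{\tau\in T}F(\tau)\ge0$. This may be checked in each totally ordered quotient of $R$.

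In such a quotient, (5.2) gives $\delta_i+a_i^+\ge0$. So $\tau=1$ serves if all $a_i\ge0$, and $\tau=0$ serves if all $a_i<0$. Otherwise consider a pair with $a_i\ge0>a_k$. The functions $\delta_i+a_i\tau$ and $\delta_k+a_k\tau$ are both nonnegative at $\tau_{ik}$:

- If $\delta_k<\delta_i$, then $s_{ik}\tau_{ik}=0$, so $a_i\tau_{ik}=a_k\tau_{ik}=0$. The values are $\delta_i>\delta_k\ge0$.
- If $\delta_k-\delta_i>s_{ik}$, then $s_{ik}(1-\tau_{ik})=0$. The values are $\delta_k+a_k>\delta_i+a_i\ge0$.
- In the remaining case the two values are equal. Since $\lambda_{ik}a_i+(1-\lambda_{ik})a_k=0$, they equal $\lambda_{ik}\delta_i+(1-\lambda_{ik})\delta_k$, which is nonnegative by (5.2).

By monotonicity, all the functions are nonnegative at $\max_{a_i\ge0}\min_{a_k<0}\tau_{ik}$. This proves the claim.

Back in $R$, write $\bigvee_T F(\tau)=\sum_T F(\tau)\rho_\tau$ with weights $\rho_\tau$. The point $\bar\tau=\sum_T\tau\rho_\tau$ lies in $[0,1]$, and for every $i$,
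$$\delta_i+a_i\bar\tau=\sum_T(\delta_i+a_i\tau)\rho_\tau\ge\sum_TF(\tau)\rho_\tau\ge0.\qquad∎$$

**Lemma 5.4:** *Let the $m\times n$ matrix $\alpha$ and the row $\gamma$ have entries in $[0,1]\subseteq R$. There are nonnegative vectors $\xi,\eta,\zeta$ over $R$ with*

$$(5.3)\qquad \alpha\xi\le1,\qquad\eta\alpha+\zeta\ge\gamma,\qquad\sum_i\eta_i+\sum_j\zeta_j\le\gamma\xi.$$

Proof: We use an exact penalty. Apply Lemma 5.3 to $\ell_0=\gamma\xi$ and $\ell_i=\gamma\xi+n(1-(\alpha\xi)_i)$, $1\le i\le m$, obtaining $\xi^0$ and $\nu$. Put $\eta_i=n\nu_i$, $\zeta=(\gamma-\eta\alpha)^+$ and $\theta=\bigvee_i((\alpha\xi^0)_i-1)^+$. Then
$$\sum_i\eta_i+\sum_j\zeta_j\le\gamma\xi^0-n\theta.$$
Choose $\rho\in[0,1]$ with $(1+\theta)\rho=1$, and put $\xi=\xi^0\rho$. Then $\alpha\xi\le1$, and $\gamma\xi^0-\gamma\xi=\gamma\xi^0\theta\rho\le n\theta$. ∎

**Completion of the proof of Theorem 2.1:** Let Problem 2 be feasible, and let $A_j$ be the $j$-th column of $A$. Lemma 4.1(iii) gives rows $y^j$ such that, with $\bar x_j=y^jb$,

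$$(5.4)\qquad A_j\bar x_j\le b,\qquad\text{and}\qquad\epsilon\le\epsilon y^jA_j\ \text{ for all }\epsilon\le c_j.$$

Put $g=\sum_jc_j\bar x_j$. The vector $x^0=n^{-1}\bar x$ is feasible and has value $n^{-1}g$. The elements
$$\alpha_{ij}=b_i^\dagger a_{ij}\bar x_j,\qquad\gamma_j=g^\dagger c_j\bar x_j$$
are at most $1$. Choose $\xi_j,\eta_i,\zeta_j\in O_1$ whose classes satisfy (5.3) for the classes of $\alpha$ and $\gamma$.

*A primal vector.* Put $x_j=\bar x_j\xi_j$. In $G_{b_i}$, Lemma 5.2 gives
$$[(Ax)_i]=\Big[b_i\sum_j\alpha_{ij}\xi_j\Big]\le[b_i].$$
By Lemma 5.1(ii), $Ax\le b$.

*A dual vector.* Put $y_i'=g\eta_ib_i^\dagger$ and $p_j=y'A_j$. Choose $\epsilon_j$ with $c_j=(c_j\wedge p_j)+\epsilon_j$, and put
$$y=y'+\sum_j\epsilon_jy^j.$$
By (5.4), $yA_j\ge p_j+\epsilon_j\ge c_j$. So $y$ is feasible.

*Comparison of the values.* Put $z=cx$ and $w=yb$. We have $p_j\bar x_j=g(\eta\alpha)_j\in O_g$, and $[c_j\bar x_j]=[g\gamma_j]$ in $G_g$. By (4.3), Lemma 5.1(i) and (5.3),
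$$[\epsilon_j\bar x_j]=\big([c_j\bar x_j]-[p_j\bar x_j]\big)^+\le[g\zeta_j].$$
Also $w\le g\sum_i\eta_i+\sum_j\epsilon_j\bar x_j$, so $w\in O_g$ and
$$[w]\le\Big[g\Big(\sum_i\eta_i+\sum_j\zeta_j\Big)\Big]\le[g\gamma\xi]=[z].$$
By (2.2), $z\le w$ and $n^{-1}g\le w$. Hence $O_w=O_g$, and $[z]=[w]$ in $G_w$.

*Exact equality.* Put $u=w^\dagger z\le1$ and choose $\delta$ with $u+\delta=1$. Then $wu\le z$ and $[wu]=[z]=[w]$. The vector $x'=xu+x^0\delta$ is feasible, and its value $z'=zu+n^{-1}g\delta$ is at most $w$. In $G_w$,
$$[z']\ge[zu]=[wu]=[w].$$
In $S$ itself,
$$w=wu^2+wu\delta+w\delta\le zu+2w\delta.$$
As $w\in O_g$, this shows that $w\in O_{z'}$. Thus $O_{z'}=O_w$, and Lemma 5.1(ii), applied in $G_{z'}$, gives $w\le z'$. So $x',y$ is an optimal pair. ∎

## 6. Classes of Semirings in Which Duality Holds

Call $P$ *split* if for each $p\in P$ there are $p',f\in P$, with $f$ central in $P$, such that

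$$(6.1)\qquad pf=0,\qquad pp'+f=p'p+f=1.$$

Then $f$ and $e=pp'=p'p$ are complementary central idempotents of $P$. In the decomposition $P=eP\times fP$, the element $p$ is invertible in the first factor and zero in the second.

**Lemma 6.1:** *If $S$ has slacks and $P$ is split, then (C1) holds if and only if any two elements of $P$ have a greatest lower bound in $P$.*

Proof: Necessity is (4.2). For sufficiency we may, by passing to direct factors, assume that each element we consider is zero or invertible. If $a=0$ or $t=0$, take $(u,v)=(1,0)$. If $a$ is invertible and $b=0$, take $(0,a^{-1})$.

Otherwise $t$ and $s=a^{-1}b$ are invertible. By (6.1), an element above an invertible element of $P$ is invertible. So $d=t\wedge s\ge(t^{-1}+s^{-1})^{-1}$ is invertible. Write $td^{-1}=1+p$ and $sd^{-1}=1+q$. These two elements have greatest lower bound $1$. If $p+q=0$, then $t=s$ and $(1,0)$ serves.

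If $p+q$ is invertible, put $u=q(p+q)^{-1}$ and $u'=p(p+q)^{-1}$. Then $u+u'=1$, and each of $up$, $u'q$ is below both $p$ and $q$. Hence $1+up=1=1+u'q$, and
$$ut+u's=(1+up+u'q)d=d.$$
Take $v=u'a^{-1}$. ∎

**Theorem 6.2:** *Let $S$ be an ordered semiring.*

*(i) If $S$ is a ring, duality holds if and only if $S$ is an $f$-ring and is von Neumann regular (that is, $s\in sSs$ for all $s$).*

*(ii) If $S$ is naturally ordered and all its nonzero elements are invertible, duality holds if and only if any two elements have a greatest lower bound.*

*(iii) If $S$ is commutative and has slacks, duality holds if and only if (C2) holds, $P$ is split, and any two elements of $P$ have a greatest lower bound in $P$.*

Proof: (i) Suppose duality holds, and take the rings $D_M$ of Lemma 4.3. The map $S\to\prod_M D_M$ is injective, since $s\ne0$ has nonzero image whenever $M$ contains $\{e\in B:es=0\}$. If $s=p-q$ with $p,q\in P$, then $p-(p\wedge q)\in P$ maps to $\max(s,0)$ in every $D_M$. So $S$, with its given order, is a lattice-ordered subring of the product, and hence an $f$-ring. The identity $s=s^2(s^2)^*s$ holds in each $D_M$, so $S$ is regular.

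Conversely, the nonzero totally ordered quotients of a regular $f$-ring are regular and have only trivial idempotents, so they are division rings. If $p\ge0$ and $pxp=p$, these quotients show that $p'=xpx$ and $f=1-px$ lie in $P$, that $f$ is central, and that (6.1) holds. Condition (C2) is clear. Apply Lemma 6.1 and Theorem 2.1.

(ii) Here $P=S$ is split, so the same two results apply.

(iii) It remains only to show that (C1) makes $P$ split. Given $p$, (C1) with $a=p$, $b=0$, $t=1$ yields $0\le f\le1$ with $pf=0$ and $h=f+vp\ge1$. As before, $f^2=f$. Lemma 4.1(ii) gives $y$ with $hy\le1\le yh$, so $h$ is invertible. Since $h(pp^*+f)=h$, we get $pp^*+f=1$. ∎

**Example 1:** Let $S$ be a bounded distributive lattice, with join as addition and meet as multiplication. By (iii), duality holds if and only if $S$ is Boolean. This contains Theorem 3.1 of [6] and adds its converse. A program with one constraint and a feasible dual always has the optimal pair $x_j=b$, $y=\sum_jc_j$. So the three-element chain shows that one constraint would not suffice in Theorem 2.1(b).

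**Example 2:** Let $G$ be a lattice-ordered group, with join as addition. By (ii), duality holds in $G\cup\{0\}$. For data in $G$, zeros can be removed from an optimal pair: add $\bigwedge_ia_{ij}^{-1}b_i$ to $x_j$, and then add $(cx)b_i^{-1}$ to $y_i$. For commutative $G$, reversing the order interchanges Problems 1 and 2, so Theorem 3.2 of [6] follows. Part (ii) also covers every division semiring whose natural order is a total order, whether or not addition is idempotent or cancellative.

**Example 3:** Let $S$ consist of $0$ and the numbers $r+s\varepsilon$, where $r>0$ and $s$ are real and $\varepsilon^2=0$, ordered lexicographically. Then $P=S$. Condition (C1) holds, with $(u,v)=(1,0)$ if $at\le b$ and $(0,a^{-1})$ otherwise. The maximum of $2x_1+x_2$ subject to $x_1\le1$, $x_1+x_2\le1+\varepsilon$ is $2$, but the dual minimum is $2+\varepsilon$. Thus (c) does not imply (a) in Theorem 2.1 if slacks are not assumed.

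**Example 4:** Let $E_k$ be the set of nondecreasing maps of $\{0,1,\dots,k\}$ into itself that fix $0$. Addition is pointwise maximum, multiplication is composition, and the order is pointwise. Thus $E_1$ is the two-element Boolean algebra. For $k\ge2$, the semiring $E_k$ is noncommutative and has nonzero nilpotent elements.

**Theorem 6.3:** *Duality holds in a finite ordered semiring if and only if it is isomorphic to a direct product of semirings $E_k$.*

The representation by two-valued maps used below is of the kind that occurs in Zumbrägel's classification of finite simple semirings [10].

Proof: For sufficiency we need only verify (C1) in $E_k$. Given $a,b,t$, put
$$x(\omega)=\max\{\kappa\le t(\omega):a(\kappa)\le b(\omega)\}.$$
Then $x\le t$ and $ax\le b$. For $i\ge1$, let $\langle i,j\rangle$ be the map with value $j$ at arguments $\ge i$ and value $0$ elsewhere.

For $1\le\kappa\le k$, the sets $T_\kappa=\{\omega:t(\omega)\ge\kappa\}$ and $B_\kappa=\{\omega:b(\omega)\ge a(\kappa)\}$ are final segments of the chain, and $x\ge\kappa$ on their intersection. If $T_\kappa\subseteq B_\kappa$, make $\langle\kappa,\kappa\rangle$ a summand of $u$. Otherwise $B_\kappa\subsetneq T_\kappa$, so $a(\kappa)\ge1$, and we make $\langle a(\kappa),\kappa\rangle$ a summand of $v$. Then $u+va\ge1$ and $ut+vb\le x$, as required.

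Conversely, let duality hold in a finite $S\ne\{0\}$. The program $A=2$, $b=c=1$ shows that $2$ is invertible. So $1\le2\le2^r=1$ for some $r\ge1$, and addition is idempotent. Therefore $S$ has slacks and $V=\{0\}$. By Theorem 2.1, $P=S$ and (C1) holds, and we may use Section 4.

Let $a$ be a minimal nonzero element. Every nonzero $b\in aS$ satisfies $b\ge a$. For otherwise $a\wedge b=0$, and (4.2) gives $ua=vb=0$ and $b\le ub+vb=0$.

Suppose $b=asa\ne0$. Then $bb^*a\le a$, and $bb^*a\ne0$ because $bb^*asa=b$. Hence
$$a=bb^*a=as(ab^*a)\ge asa=b,$$
so $b=a$. It follows that $e=a^*a$ is a nonzero idempotent with $eSe=\{0,e\}$.

Put $L=Se$. For nonzero $\ell\in L$ put $\ell^\circ=e\ell^*$. Then $\ell\ell^\circ\le1$ and $\ell\ell^\circ\ell=\ell$, so $\ell^\circ\ell=e$. Consequently, for $\ell'\in L$,

$$(6.2)\qquad \ell^\circ\ell'=e\ \text{ if }\ell\le\ell',\qquad\ell^\circ\ell'=0\ \text{ otherwise}.$$

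If $\ell=\ell'+\ell''$, then $\ell^\circ\ell'$ or $\ell^\circ\ell''$ equals $e$, so $\ell$ equals one of the summands. Thus $L$ is a chain $0<\ell_1<\dots<\ell_k$.

Let $r\in eS$ be nonzero. Since $r=(rr^*e)r$, we have $rL\ne\{0\}$. Let $\ell\in L$ be least with $r\ell=e$. We claim that $r=\ell^\circ$. First, $r\ge r\ell\ell^\circ=\ell^\circ$. Next, (C1) gives $f,v$ with $\ell^\circ f=0$ and $f+v\ell^\circ\ge1$. If $rf\ne0$, then $rf\ell'=e$ for some $\ell'\in L$, so $f\ell'\ge\ell$, contrary to (6.2). Hence $r\le rv\ell^\circ=(rve)\ell^\circ\le\ell^\circ$, proving the claim. In particular, an element of $eS$ is determined by its products with $L$.

Put $\sigma=\sum_i\ell_i\ell_i^\circ\le1$. By (6.2), $\sigma\ell=\ell$ for $\ell\in L$, and hence $r\sigma=r$ for $r\in eS$. So $\sigma$ is the identity of the two-sided ideal $I$ generated by $e$, and is therefore a central idempotent of $S$. Left multiplication on $L$ gives a homomorphism $I\to E_k$. It is injective because $s=\sum_i(s\ell_i)\ell_i^\circ$ for $s\in I$. It is surjective because $\sum_i\phi(\ell_i)\ell_i^\circ$ induces the map $\phi$.

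It remains to split off $I$. By (C1), there are $f\le1$ and $v$ with $\sigma f=0$ and $f+v\sigma\ge1$. Lemma 4.1(ii), with both columns equal to $(\sigma,f)$, gives $h=y\sigma+y'f\ge1$ with $\sigma h\le\sigma$ and $fh\le f$. Since $\sigma y'f=0$, we have
$$y\sigma=\sigma h\le\sigma,\qquad y'f\le(f+v\sigma)y'f=fy'f\le f.$$
Thus $\sigma+f=1$, and $S\cong E_k\times fS$. Induction on the number of elements finishes the proof. ∎

## References

[1] D. Bartl, Farkas' Lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach, *Linear Multilinear Algebra* 55 (2007), 327–353.

[2] G. Birkhoff and R. S. Pierce, Lattice-ordered rings, *An. Acad. Brasil. Ci.* 28 (1956), 41–69.

[3] P. Butkovič, On tropical linear and integer programs, arXiv:1709.08983.

[4] T. Chih, Generalized affine programming & duality gap with non-division rings, arXiv:1504.02501.

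[5] M. Dvorak and V. Kolmogorov, Duality theory in linear optimization and its extensions: formally verified, *Annals of Formalized Mathematics* 2 (2026), doi:10.46298/afm.14253.

[6] A. J. Hoffman, On abstract dual linear programs, *Naval Res. Logist. Quart.* 10 (1963), 369–373.

[7] R. S. Pierce, *Modules over Commutative Regular Rings*, Mem. Amer. Math. Soc. 70, 1967.

[8] L. Superville, *Various Aspects of Max-Algebra*, thesis, City University of New York, 1978.

[9] U. Zimmermann, *Linear and Combinatorial Optimization in Ordered Algebraic Structures*, Ann. Discrete Math. 10, North-Holland, 1981.

[10] J. Zumbrägel, Classification of finite congruence-simple semirings with zero, *J. Algebra Appl.* 7 (2008), 363–377.
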